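\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Beating Binomial Weights using triples of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic prediction of bits with $N\ge3$ experts, one of which makes at most $k$ mistakes, and we determine how far the Binomial Weights bound of 1996 is from optimal. First, we give a polynomial time algorithm that improves the bound by order $\sqrt{k/\log N}$. Second, we show that no larger order is possible for $k\le(4-\epsilon)^N$. Hence the bound is optimal up to an additive constant if and only if $k=O(\log N)$. Finally, we find the largest ratio $k/\log_2N$ at which the bound is exactly optimal for almost all $N$. This ratio is $0.644\ldots$, and it has a closed form in terms of the golden ratio.
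\end{abstract}

\section{Introduction}

One of the oldest problems in online learning is to predict a sequence of bits deterministically, using the advice of experts~\cite{LW,CFHW}. The game is given in Figure~\ref{fig:prediction}.

\begin{figure}[ht!]
\framebox{\begin{minipage}[t]{6.3in}
In each round:
\begin{enumerate}
\item The adversary chooses the {\em advice} $v\in\{-1,+1\}^N$ of the $N$ experts.
\item The learner makes a prediction $\hat y\in\{-1,+1\}$.
\item The adversary reveals the {\em outcome} $y\in\{-1,+1\}$. The learner makes a mistake if $\hat y\ne y$, and expert $i$ makes a mistake if $v_i\ne y$.
\end{enumerate}
The number of rounds is unbounded. Some expert must make at most $k$ mistakes in total.
\end{minipage}}
\caption{Deterministic prediction with expert advice\label{fig:prediction}}
\end{figure}

\begin{definition}[Optimal mistake bound]
$M(N,k)$ is the smallest bound on its number of mistakes that a deterministic learner can guarantee.
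\end{definition}

\begin{definition}[Binomial bound]
Let $\beta_T(k)=2^{-T}\sum_{i\le k}\binom Ti$. The binomial bound is
\[
B(N,k)=\max\{T:\ N\beta_T(k)\ge1\}.
\]
\end{definition}

The Binomial Weights algorithm of Cesa-Bianchi, Freund, Helmbold and Warmuth~\cite{CFHW} shows that $M\le B$. Those authors also proved that $B$ is optimal up to an additive constant when $k$ is small enough relative to $N$. The bound would be exact if the adversary could cut each expert into halves that give opposite advice. Real experts cannot be cut. It has remained open whether a learner with many experts can save more than a constant number of mistakes by using this fact. We show that it can, and we find the order of the saving.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that for all $N\ge3$ and $k\ge0$,
\begin{equation}\label{eqn:upper}
M(N,k)\le B(N,k)-\left\lfloor c\sqrt{k/\ln N}\right\rfloor .
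\end{equation}
For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, if in addition $k\le(4-\epsilon)^N$,
\begin{equation}\label{eqn:lower}
M(N,k)\ge B(N,k)-C_\epsilon\left(1+\sqrt{k/\ln N}\right).
\end{equation}
\end{theorem}

We begin in Section~\ref{sec:survival} by passing to a game of fixed length, the {\em survival game}. An expert survives if it ends with at most $k$ mistakes, and the adversary needs one survivor. Binomial Weights gives each expert a potential equal to its chance of surviving random outcomes, and adds these potentials. This is a union bound. It is tight only if the adversary can prevent two experts from surviving together.

The adversary can prevent this for two experts, by having them always disagree. Among three experts, however, some pair agrees in every round. In Section~\ref{sec:triples} we show that if three experts are within a few standard deviations of surviving, then two of them survive with constant probability, whatever advice they give. Our learner therefore waits until a suitable time near the end, groups the leading experts into triples, and gives each triple a joint potential. This proves~(\ref{eqn:upper}), which is our main result. Section~\ref{sec:adversary} gives adversarial strategies showing that the saving has the right order.

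In Section~\ref{sec:golden} we turn to $k=\Theta(\log N)$ and ask when $M=B$ holds exactly. Triples help as soon as the ratio $k/B$ exceeds
\[
f^*=\frac{3-\sqrt5}{4}=0.1909\ldots
\]
We show that at the ratio $f^*$ no method helps, except for a vanishing fraction of the values of $N$.

\section{Related work}

Weighted Majority~\cite{LW} uses exponential weights, and Binomial Weights~\cite{CFHW} improves on it. Abernethy, Langford and Warmuth~\cite{ALW} treat randomized learners with divisible experts. Mukherjee and Schapire~\cite{MS} treat experts with real valued advice. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM} show that a randomized learner can guarantee $B/2+O(\sqrt B)$ expected mistakes. For deterministic learners they use the bound $B$.

To our knowledge, the only previous improvement on $B$ by an unbounded amount requires $k$ to be exponential in $N$. A folklore pairing argument gives $M\le2k+2^{N-1}$, and B\'ar\'any and Lim~\cite{BL} find the exact value of the corresponding balancing game of unbounded length.

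The survival game is known in combinatorics as the pathological liar game. For fixed $k$, the least $N$ with which the adversary wins is within an additive constant of $1/\beta_T(k)$~\cite{EPY}. For $k=\lfloor fT\rfloor$ with fixed $f<1/2$, Cooper and Ellis~\cite{CE} show that $O(\sqrt{\log\log T})/\beta_T(k)$ experts suffice. Like us, they use the even splitting that goes back to Spencer and Winkler~\cite{SW}. Their lower bound on $N$ is $1/\beta_T(k)$.

We define potentials by backward recursion from a final potential, and we follow their total, the score, from round to round. This method is developed in~\cite{CFHW} and in drifting games~\cite{Schapire}. We use it in the form of upper and lower potentials, as Freund~\cite{Freund} does for divisible actions. Two combinatorial ingredients, Lemmas~\ref{lemma:three} and~\ref{lemma:table}, are due to Berlekamp~\cite{Berlekamp}, whose bounds for error correcting codes with feedback also involve $f^*$. We prove both in the form that we need. Cutting off a random walk at a barrier, as in Section~\ref{sec:adversary}, is a standard device in the study of branching random walks.

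\section{Main Results}

\begin{enumerate}
\item {\bf A better learner.} The bound~(\ref{eqn:upper}) is achieved by an algorithm whose running time per round is polynomial in $N$ and $k$.
\item {\bf The size of the gap.} By Theorem~\ref{thm:main}, on any family of pairs $(N,k)$ with $N\ge3$, the difference $B-M$ is bounded if and only if $k/\log N$ is bounded.
\item {\bf Suboptimality of Binomial Weights.} For large $N$ and $k\le N^{1/3}$, that algorithm can be forced to make $B-1$ mistakes (Theorem~\ref{thm:bw}). So a sharper analysis of it cannot give~(\ref{eqn:upper}).
\item {\bf The largest ratio with exact optimality.} Let $\tau=(1+\sqrt5)/2$ and
\[
\kappa^*=\frac{f^*}{(1-3f^*)\log_2\tau}=0.644\ldots
\]
If $k/\log_2N\to\kappa^*$, then $M=B$ for almost all $N$. At every larger ratio, $M<B$ for a positive fraction of the values of $N$ (Corollary~\ref{cor:ratio}).
\end{enumerate}

The saving in~(\ref{eqn:upper}) is a lower order term, and the constant $c$ that we obtain is very small. We do not determine the best constant. We also do not prove that $M=B$ for almost all $N$ at every ratio below $\kappa^*$.

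\section{Preliminaries}\label{sec:prelim}

{\bf Constants:} The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts show dependence on parameters. We write $x\asymp y$ if $cy\le x\le Cy$. Throughout, $N\ge2$, $B=B(N,k)$ and
\[
\Delta=1+\sqrt{k/\ln N}.
\]
The binary entropy function is denoted $\Ent$.

{\bf Random walk:} $S_s$ is the sum of the first $s$ terms of a sequence of independent uniform signs. Thus $\beta_T(k)=\P(S_T\ge T-2k)$. Hoeffding's inequality~\cite{Hoeffding} states that $S_s$ exceeds its mean by $u\ge0$ or more with probability at most $e^{-u^2/2s}$, and likewise for deviations below the mean. It also holds for sampling without replacement. It therefore holds conditionally on $S_T=y$ for $s\le T$, in which case the mean is $sy/T$.

{\bf Binomial tails:} For $y\le T$ with $y\equiv T\pmod 2$, let
\[
H(T,y)=\frac{\P(S_T=y)}{\P(S_T\ge y)},\qquad\mbox{so that}\qquad \P(S_T\ge y+2)=(1-H(T,y))\,\P(S_T\ge y).
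\]
The following standard estimates are proved in Appendix~\ref{app:tails}.

\begin{lemma}\label{lemma:tails}
\begin{enumerate}
\item[(a)] $H(T,y)$ is non-decreasing in $y$. If $y\ge0$ and $\lambda=\max(y/T,T^{-1/2})$, then $H(T,y)\asymp\lambda$ and $\ln(e/\P(S_T\ge y))\asymp\lambda^2T$.
\item[(b)] We have $2k+1\le B\le4k+2\ln N$, $\;B-2k\le\sqrt{2B\ln N}$ and $1/2\le N\beta_{B+1}(k)<1$.
\item[(c)] Let $T\ge2k+1$. If $T\le B$, then $\beta_T(k)/\beta_{T+1}(k)\le e^{C/\Delta}$. If $N\beta_T(k)\le K$, then $\beta_T(k)/\beta_{T+1}(k)\ge e^{c_K/\Delta}$.
\item[(d)] Fix integers $0\le m\le s$. As $T\to\infty$, uniformly for $f=k/T$ in a compact subset of $(0,1/2)$,
\[
\frac{\beta_{T-s}(k-m)}{\beta_T(k)}=(1+o(1))\,2^sf^m(1-f)^{s-m}.
\]
\end{enumerate}
\end{lemma}

\section{The survival game}\label{sec:survival}

The survival game (Figure~\ref{fig:survival}) keeps only the rounds in which the learner is wrong. In those rounds, choosing the prediction is the same as choosing the outcome.

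\begin{figure}[ht!]
\framebox{\begin{minipage}[t]{6.3in}
Initialization: each of the $N$ experts has {\em budget} $k$.

In each of $T$ rounds:
\begin{enumerate}
\item The adversary chooses $v\in\{-1,+1\}^N$.
\item The learner chooses $y\in\{-1,+1\}$.
\item The budget of each expert with $v_i\ne y$ decreases by one.
\end{enumerate}
An expert {\em survives} if its final budget is non-negative. The adversary wins if some expert survives. Otherwise the learner wins.
\end{minipage}}
\caption{The survival game $G(N,T,k)$\label{fig:survival}}
\end{figure}

\begin{lemma}\label{lemma:reduction}
$M(N,k)\ge T$ if and only if the adversary wins $G(N,T,k)$.
\end{lemma}
\begin{proof}
An adversary that wins $G$ forces $T$ mistakes by following its strategy and announcing $y=-\hat y$. Otherwise the learner has a winning strategy in $G$. It predicts the opposite of the outcome chosen by this strategy, and it advances $G$ only after a mistake. After $T$ such mistakes every expert would have made more than $k$ mistakes, which is not allowed.
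\end{proof}

\subsection{Potentials and scores}

An expert with budget $j$, when $s$ rounds remain, has {\em margin} $z=2j-s$. In each round the margin of expert $i$ changes by $yv_i$, and an expert survives if its final margin is non-negative. All margins start at $-a$, where
\[
a=T-2k .
\]
If the outcomes are independent uniform signs, then each margin is a simple random walk, whatever the adversary does. The chance of survival is then the {\em binomial potential}
\begin{equation}\label{eqn:phi}
\phi_s(z)=\P(z+S_s\ge0),\qquad\mbox{which satisfies}\qquad \phi_s(z)=\frac{\phi_{s-1}(z+1)+\phi_{s-1}(z-1)}2 .
\end{equation}
Note that $\phi_s(2j-s)=\beta_s(j)$. In one round the {\em score} $\sum_i\phi_s(z_i)$ changes by
\begin{equation}\label{eqn:change}
y\sum_iv_iw_i,\qquad\mbox{where } w_i=2^{-s}\binom{s-1}{j_i}
\end{equation}
and $j_i$ is the budget of expert $i$. The learner can thus keep the score from increasing. The final score is the number of survivors, so the learner wins if $N\beta_T(k)<1$. Binomial Weights is this strategy with $T=B+1$. It predicts the sign of $\sum_iv_iw_i$.

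\subsection{Binomial Weights attains its bound}

\begin{theorem}\label{thm:bw}
If $N\ge8(B+2)^2$, then Binomial Weights can be forced to make at least $B-1$ mistakes. The condition holds when $N$ is large and $k\le N^{1/3}$.
\end{theorem}
\begin{proof}
The score starts in $[1/2,1)$ and never increases. Hence every expert with $j_i\ge0$ has $j_i<s$ and $w_i>0$.

While some budget is positive, the adversary sorts the experts by decreasing budget. The shortest prefix that carries more than half of the total weight advises $+1$, and the other experts advise $-1$. The algorithm predicts $+1$ and the outcome is $-1$. This keeps any two budgets within one of each other, so before each such round the least budget $j$ is non-negative. Therefore
\[
w_i\le\beta_s(j+1)\le(s+1)\beta_s(j)\le\frac{s+1}N ,
\]
where the last step uses that the score is below one. By~(\ref{eqn:change}) the score drops by at most $2\max_iw_i$ per round. The total drop is at most $2(B+2)^2/N\le1/4$.

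Suppose that when the largest budget reaches zero, $n$ experts have that budget and $s$ rounds remain. The score is $n2^{-s}\ge1/4$. By repeatedly halving these experts, the adversary forces $\lfloor\log_2n\rfloor\ge s-2$ further mistakes while one of them makes none. The total is at least $(B+1-s)+(s-2)=B-1$. The last claim follows from Lemma~\ref{lemma:tails}(b).
\end{proof}

\section{From single experts to triples}\label{sec:triples}

We define the potential of three experts with margins $\mathbf z=(z_1,z_2,z_3)$ by backward recursion:
\begin{equation}\label{eqn:W}
W_0(\mathbf z)=\one[\max\nolimits_iz_i\ge0],\qquad
W_s(\mathbf z)=\max_{v\in\{-1,+1\}^3}\frac{W_{s-1}(\mathbf z+v)+W_{s-1}(\mathbf z-v)}2 .
\end{equation}
If the outcomes are uniform and the adversary always plays a maximizing $v$, then $W_s(\mathbf z)$ is the probability that at least one of the three experts survives.

\begin{definition}[Saving]
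A number $q>0$ is a {\em saving} for $(s,b)$ if
\[
W_s(\mathbf z)\le\phi_s(z_1)+\phi_s(z_2)+\phi_s(z_3)-q\qquad\mbox{whenever } z_1,z_2,z_3\ge-b .
\]
\end{definition}

\subsection{Three experts must overlap}

\begin{lemma}[Berlekamp~\cite{Berlekamp}]\label{lemma:three}
Let $s\le3m$. There is a rule that chooses signs $\sigma_t=\sigma_t(v_1,\ldots,v_t)$ with the following property. For every sequence $v_1,\ldots,v_s\in\{-1,+1\}^3$, at least two of the three experts disagree with $\sigma_t$ in at most $m$ rounds each.
\end{lemma}
\begin{proof}
Follow the majority until some expert has $m+1$ disagreements. If this never happens we are done. Otherwise, let the other two experts have $m_1,m_2\le m$ disagreements at that time. Each round so far has produced at most one disagreement, so at most $(m-m_1)+(m-m_2)$ rounds remain. From then on, follow whichever of these two experts has more disagreements. Each round adds at most one to the smaller of the two counts, and their sum never exceeds $2m$. So neither count exceeds $m$.
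\end{proof}

Lemma~\ref{lemma:three} gives a single sequence of outcomes, which has probability $2^{-s}$. To get a constant probability we use the rule only as a slight bias.

\begin{lemma}\label{lemma:saving}
\begin{enumerate}
\item[(a)] For every integer $m\ge1$, the number $2^{-3m}$ is a saving for $(3m,m)$.
\item[(b)] If $b\ge0$ and $4(b+3\sqrt s)\le s$, then $\frac49\exp\left(-16(3+b/\sqrt s)^2\right)$ is a saving for $(s,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a maximizing strategy in~(\ref{eqn:W}), so that $v_t$ is a function of $y_1,\ldots,y_{t-1}$. Let $\P$ be the uniform law of the outcomes. Let $Y$ be the number of survivors, and let $A$ be the event $Y\ge2$. Since $\one[Y\ge1]\le Y-\one_A$,
\[
W_s(\mathbf z)\le\sum_{i=1}^3\phi_s(z_i)-\P(A).
\]
It remains to bound $\P(A)$ from below. Let $\sigma_t$ be the rule of Lemma~\ref{lemma:three} with $m=\lceil s/3\rceil$.

(a) With probability $2^{-3m}$ we have $y_t=\sigma_t$ for all $t$. In that case two margins increase by at least $3m-2m=m$, so $A$ occurs.

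(b) Let $\eta=4(b+3\sqrt s)/s\le1$. Let $\Q$ be the law under which, given the past, $y_t=\sigma_t$ with probability $(1+\eta)/2$. The change in the margin of expert $i$ is
\[
\sum_{t=1}^sy_tv_{t,i}=\eta\sum_{t=1}^s\sigma_tv_{t,i}+\sum_{t=1}^s(y_t-\eta\sigma_t)v_{t,i}.
\]
The hypothesis implies $s\ge16$. So on every path there are two experts with
\[
\sum_t\sigma_tv_{t,i}\ge s-2\lceil s/3\rceil\ge s/4 .
\]
Under $\Q$ the last sum in the decomposition is a martingale with variance at most $s$. By Chebyshev's inequality, with probability at least $2/3$ it is at least $-3\sqrt s$ for all three experts. Two margins then increase by at least $\eta s/4-3\sqrt s=b$. Hence $\Q(A)\ge2/3$.

The density of $\Q$ with respect to $\P$ is $\prod_t(1+\eta\sigma_ty_t)$, and its second moment under $\P$ is $(1+\eta^2)^s$. The Cauchy--Schwarz inequality gives $\Q(A)^2\le\P(A)\,e^{\eta^2s}$, which is the claim.
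\end{proof}

\subsection{The learner's strategy}

The learner does not know in advance which experts will lead near the end. However, the number of triples it will be able to form is bounded below by a linear function of the number of leaders. The expectation of that function is a sum of single expert potentials. This gives the strategy in Figure~\ref{fig:triples}.

\begin{figure}[ht!]
\framebox{\begin{minipage}[t]{6.3in}
Input: $s\le T$, a level $b$, and a saving $q$ for $(s,b)$. Let $r$ denote the number of remaining rounds.
\begin{enumerate}
\item While $r>s$, choose the outcome that minimizes the next value of the score
\[
\Phi_r=\sum_{i=1}^N\left(\phi_r(z_i)-\frac q3\,\phi_{r-s}(z_i+b)\right)+\frac{2q}3 .
\]
\item When $r=s$, form as many disjoint triples as possible from the experts with margin at least $-b$.
\item While $0<r\le s$, choose the outcome that minimizes the next value of the score
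\[
\Psi_r=\sum_{\text{triples}}W_r(\mathbf z)+\sum_{\text{other experts}}\phi_r(z_i).
\]
\end{enumerate}
\end{minipage}}
\caption{The triple weights strategy\label{fig:triples}}
\end{figure}

\begin{lemma}\label{lemma:strategy}
The triple weights strategy wins $G(N,T,k)$ if
\begin{equation}\label{eqn:three-leaders}
N\phi_{T-s}(b-a)\ge3
\end{equation}
and $N\beta_T(k)<1+q/3$.
\end{lemma}
\begin{proof}
The assumptions give $\Phi_T\le N\beta_T(k)-q/3<1$. By~(\ref{eqn:phi}) and~(\ref{eqn:W}), the average of the two possible next scores is at most the current score. So the score does not increase within either phase.

Suppose that $n$ experts have margin at least $-b$ when $r=s$. The number of triples is at least $(n-2)/3$, and so
\[
\Psi_s\le\sum_i\phi_s(z_i)-q\,\frac{n-2}3=\Phi_s .
\]
Therefore $\Psi_0<1$. A survivor would contribute one to $\Psi_0$, so there is none.
\end{proof}

Only $O(T^4)$ values of $W$ are needed, and they can be tabulated using~(\ref{eqn:W}). The strategy therefore runs in time polynomial in $N$ and $T$.

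\subsection{Choosing when to form the triples}

\begin{theorem}\label{thm:learner}
For every $f_0\in(f^*,1/2)$ there are $\delta>0$ and $T_0$ with the following property. If $N\ge3$, $T\ge T_0$, $f_0\le k/T<1/2$ and
\[
N\beta_T(k)\le1+\delta,
\]
then the learner wins $G(N,T,k)$.
\end{theorem}
\begin{proof}
We may assume $N\beta_T(k)\ge1$, since otherwise the binomial potential wins. By Lemma~\ref{lemma:strategy}, it suffices to find $s$ and $b$ that satisfy~(\ref{eqn:three-leaders}) and have a saving bounded below in terms of $f_0$ alone.

Let $\mu=a/T$. In the first case below we fix a large absolute constant $K\ge1$ and then a small absolute constant $\mu_0\le1/2$.

{\bf Case 1: $a^2\ge8KT$ and $\mu\le\mu_0$.} Take $s=2\lceil\mu^{-2}\rceil$ and $b=2\lceil K/\mu\rceil$. Then
\[
s\le4\mu^{-2}\le T/2,\qquad b\le4K/\mu\le a/2 .
\]
Let $F(y)=\P(S_{T-s}\ge y)$ and $y_0=a-b$, and define $\nu$ by $e^{-2\nu}=1-H(T-s,y_0)$. By Lemma~\ref{lemma:tails}(a), $H(T-s,y_0)\asymp\mu$. For small $\mu_0$ it follows that $\nu\asymp\mu$, with constants that do not depend on $K$.

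Because $H$ is non-decreasing, $F(y)\le F(y_0)e^{-\nu(y-y_0)}$ for every $y\equiv y_0\pmod2$, on both sides of $y_0$. Conditioning on $s$ of the $T$ steps gives
\[
\beta_T(k)=\E\,F(a-S_s)\le F(y_0)\,e^{-\nu b+\nu^2s/2}\le F(y_0)\,e^{-cK+C}.
\]
Fix $K$ so that the last factor is at most $1/3$. Since $F(y_0)=\phi_{T-s}(b-a)$, this proves~(\ref{eqn:three-leaders}).

We have $b\le3K\sqrt s$ and $s\ge\mu_0^{-2}$. So for small $\mu_0$ Lemma~\ref{lemma:saving}(b) applies, and the saving is at least an absolute constant.

{\bf Case 2: $a^2<8KT$.} Take $s=T$ and $b=a$. Then~(\ref{eqn:three-leaders}) says that $N\ge3$. Again $b\le3K\sqrt s$, so for large $T$ we get the same lower bound on the saving.

{\bf Case 3: $\mu>\mu_0$.} Now $f=k/T$ lies in a fixed compact subset of $(f^*,1/2)$. On the interval $(f^*,1/2)$,
\[
8f(1-f)^2-1=(2f-1)(4f^2-6f+1)>0 .
\]
So there is an integer $m$, depending only on $f_0$, such that $(8f(1-f)^2)^m\ge4$. Take $s=3m$ and $b=m$. By Lemma~\ref{lemma:tails}(d), for large $T$,
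\[
\phi_{T-s}(b-a)=\beta_{T-3m}(k-m)\ge3\beta_T(k).
\]
This proves~(\ref{eqn:three-leaders}), and Lemma~\ref{lemma:saving}(a) gives the saving $2^{-3m}$.
\end{proof}

\begin{proof}[Proof of the upper bound~(\ref{eqn:upper})]
Let $\delta$ and $T_0$ be given by Theorem~\ref{thm:learner} for $f_0=1/5$. We may assume $\delta<1/2$. Let $u=\lfloor c_0\sqrt{k/\ln N}\rfloor$ for a small constant $c_0$. If $u=0$, the claim is $M\le B$. Otherwise $k\ge c_0^{-2}\ln N$. For small $c_0$ this gives $k\ge T_0$ and, by Lemma~\ref{lemma:tails}(b), $B\le5k$.

Let $T=\max(2k+1,B+1-u)$, so that $T\le B$. By Lemma~\ref{lemma:tails}(c), for small $c_0$,
\[
N\beta_T(k)\le e^{Cu/\Delta}\,N\beta_{B+1}(k)<e^{Cc_0}\le1+\delta .
\]
Since $N\beta_{2k+1}(k)=N/2\ge3/2$, we must have $T=B+1-u$. By Theorem~\ref{thm:learner} the learner wins $G(N,T,k)$, and Lemma~\ref{lemma:reduction} gives $M\le B-u$.
\end{proof}

\section{Strategies for the adversary}\label{sec:adversary}

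The adversary would like to make~(\ref{eqn:change}) zero in every round. With whole experts it can do so only approximately. To make the errors summable, we count only the paths that keep their drift near the end of the game.

\subsection{Lower potentials}

Let $\chi:\mathbb R\to[0,1]$ be non-decreasing. Let $E_0\supseteq E_1\supseteq\cdots$ be events such that $E_0$ is certain and $E_s$ is determined by $S_1,\ldots,S_s$. Here the first $s$ steps of the walk represent the last $s$ rounds of the game. Define the {\em lower potential}
\[
\psi_s(z)=\E\left[\chi(z+S_s)\one_{E_s}\right],\qquad\mbox{and let}\qquad d_s(z)=\frac{\psi_{s-1}(z+1)-\psi_{s-1}(z-1)}2\ge0 .
\]
Replacing $E_s$ by $E_{s-1}$ and conditioning on step $s$ shows that $\psi_s(z)\le\frac12(\psi_{s-1}(z+1)+\psi_{s-1}(z-1))$. Hence, for any set of experts,
\begin{equation}\label{eqn: step}
\sum_i\psi_{s-1}(z_i+yv_i)\ge\sum_i\psi_s(z_i)+y\sum_iv_id_s(z_i).
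\end{equation}

The {\em even splitting} strategy divides each class of experts with equal budget between the advice $+1$ and $-1$ as equally as possible. It does not depend on $T$ or $k$.

\begin{lemma}\label{lemma:even}
For all $\mu,\epsilon\in(0,1)$ there is a constant $D$ with the following property. For all $N$, $T$ and $k\le(1-\mu)T/2$, after $T$ rounds of even splitting at least $(1-\epsilon)N\beta_T(k)-D$ experts have made at most $k$ mistakes.
\end{lemma}
\begin{proof}
Choose $L\ge1$ with $\sum_{r\ge L}e^{-\mu^2r/8}\le\epsilon$. Let $\chi(z)=\one[z\ge0]$, and let $E_s$ be the event that $S_r\ge\mu r/2$ for all $L\le r\le s$. By Hoeffding's inequality, $\sum_{s\ge0}\P(E_s)\le L+1$. Its conditional form gives $\P(E_T\mid S_T=y)\ge1-\epsilon$ for every attainable $y\ge\mu T$. Since $a\ge\mu T$, the initial score is
\[
N\psi_T(-a)\ge(1-\epsilon)N\beta_T(k).
\]
At any time all margins have the same parity, and each class has imbalance at most one. So the last term of~(\ref{eqn: step}) is at most $\sum_zd_s(z)$ in absolute value, where $z$ ranges over one parity class. This sum telescopes and is at most $\P(E_{s-1})/2$. The score thus loses at most $D=L+1$ in total, and the final score is the number of survivors.
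\end{proof}

\subsection{The saving has the right order}

The constant $D$ grows as $\mu\to0$. To get a uniform bound, the adversary sets aside a few experts with weights $1/2,1/4,1/8,\ldots$. Their weighted sum behaves like one expert that can take very small steps, and it cancels the imbalance of the others. This gives the following lemma, which is proved in Appendix~\ref{app:digits}.

\begin{lemma}\label{lemma:uniform}
There is an absolute constant $C_1$ such that the adversary wins $G(N,T,k)$ whenever $a\ge1$ and $N\ge C_1/\beta_T(k)+\log_2a$.
\end{lemma}

\begin{proof}[Proof of the lower bound~(\ref{eqn:lower})]
Let $k\le(4-\epsilon)^N$. By Lemma~\ref{lemma:tails}(b) there are $\gamma>0$ and $N_0$, depending only on $\epsilon$, such that $\log_2(B-2k)\le(1-\gamma)N$ for $N\ge N_0$. Let
\[
K=\max(2,N_0,C_1/\gamma),\qquad u=1+\lceil\Delta\ln K/c_K\rceil,\qquad T=B-u .
\]
We show that $M\ge T$. If $T\le2k+1$, two experts that always disagree suffice.

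Otherwise we claim that $N\beta_T(k)>K$. If not, Lemma~\ref{lemma:tails}(c) applies at each step from $T$ to $B$ and gives $N\beta_T(k)\ge e^{c_Ku/\Delta}>K$, a contradiction. In particular $N\ge N_0$, and so
\[
N-\log_2a\ge\gamma N\ge C_1/\beta_T(k).
\]
Lemmas~\ref{lemma:uniform} and~\ref{lemma:reduction} complete the proof.
\end{proof}

The base $4$ cannot be increased. If the learner alternates the sign of the vector $yv$ on successive appearances of each pair $\pm v$, then no margin moves more than $2^{N-1}$ from its initial value. So $M\le2k+2^{N-1}$. For large $N$ and $k\ge4^N$, Lemma~\ref{lemma:tails}(a) gives $B-2k\asymp\sqrt{k\ln N}$, and hence $B-M\asymp\sqrt{k\ln N}$.

\section{The largest ratio with exact optimality}\label{sec:golden}

We now show that the number $f^*$ in Theorem~\ref{thm:learner} cannot be lowered, whatever strategy the learner uses.

\begin{theorem}\label{thm:golden}
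Fix $\epsilon\in(0,1)$. Suppose that $T\to\infty$, $k/T\to f^*$ and $N\beta_T(k)\ge1+\epsilon$. Then the adversary wins $G(N,T,k)$ for all large $T$.
\end{theorem}

The adversary uses even splitting until a fixed number of rounds remain, and then plays an explicit endgame. It lacks a bounded number of the experts that the endgame requires, and it replaces each of them by a group of weaker experts.

\subsection{The endgame}

\begin{lemma}[Berlekamp's table~\cite{Berlekamp}]\label{lemma:table}
There are integers $K_0,K_1,\ldots$ with $K_i/\tau^{3i}\to1$ and the following property. Suppose that $3J$ rounds remain, and that for each $0\le i\le J$ at least $K_i$ experts have budget at least $J-i$. Then the adversary wins.
\end{lemma}
\begin{proof}
Let
\[
g(x)=\frac{1-2x}{1-4x-x^2}=1+2x+9x^2+\cdots .
\]
Its coefficients are positive integers. Define power series
\[
X_1=4g,\qquad X_2=2(1+x)g,\qquad X_m=x(X_{m-1}+X_{m-2})+1-2x\quad(m\ge3).
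\]
Then $X_3=(1+x)^2g$. The recursion can be written $X_m-1=x\big((X_{m-1}-1)+(X_{m-2}-1)\big)$, so each $X_m-1$ has non-negative integer coefficients.

Write $X_m=U_m+V_m$, where $U_m=(X_m-X_{m+1})/(1-x)$. We have $U_1=V_1=2g$ and $U_2=V_2=(1+x)g$. For $m\ge3$,
\[
U_m=x(U_{m-1}+U_{m-2}),\qquad V_m=1+\frac{x(X_{m-1}-1)}{1-x}.
\]
So $U_m$ and $V_m$ also have non-negative integer coefficients. The definitions give
\begin{equation}\label{eqn:table}
V_m+xU_m=X_{m+1},\qquad
U_m+xV_m=\begin{cases}X_{m+1}&m=1,2,\\ xX_{m-2}&m\ge3.\end{cases}
\end{equation}

Say that the game is in state $(m,j)$ if $3j+3-m$ rounds remain and the coefficient of $x^i$ in $X_m$ is the number of experts with budget $j-i$. Experts with negative budget cannot survive, so they may be imaginary. The adversary gives opposite advice to the experts counted by $U_m$ and by $V_m$. By~(\ref{eqn:table}) the next state is $(m+1,j)$ or, if $m\ge3$, possibly $(m-2,j-1)$. When no rounds remain we have $3j=m-3\ge-2$, so $j\ge0$. The constant coefficient of $X_m$ is positive, so there is a survivor.

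Let $K_i$ be the coefficient of $x^i$ in $X_3/(1-x)$. Under the hypothesis, sorting by budget matches each expert of non-negative budget in state $(3,J)$ to a distinct actual expert with at least that budget. So the adversary wins.

The pole of $X_3/(1-x)$ closest to the origin is the simple pole $x_0=\sqrt5-2=\tau^{-3}$. Therefore
\[
\frac{K_i}{\tau^{3i}}\to\frac{(1+x_0)^2(1-2x_0)}{(1-x_0)\,x_0\,(4+2x_0)}=1,
\]
because $(1+x_0)^2=2(1-x_0)$, $\;1-2x_0=\sqrt5\,x_0$ and $4+2x_0=2\sqrt5$.
\end{proof}

The next lemma is an instance of the covering argument of rate distortion theory~\cite{Berger}.

\begin{lemma}\label{lemma:followers}
Let $s$ be a sufficiently large multiple of $24$. Given the advice of one expert round by round for $s$ rounds, we can assign advice to $2^{s/8}$ {\em followers} so that, if the expert makes at most $s/3$ mistakes, then some follower makes at most $s/4$.
\end{lemma}
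\begin{proof}
Each follower has a fixed set $R$ of rounds. It contradicts the expert in the rounds of $R$ and copies it in the others. If the expert errs on the set $A$, then the follower makes $|R\triangle A|$ mistakes.

Put each round into $R$ independently with probability $1/6$. The probability that $|R\triangle A|\le s/4$ is non-increasing in $|A|$. For $|A|=s/3$, consider the sets $R$ with $s/8$ rounds inside $A$ and $s/24$ rounds outside. They show that this probability is at least
\[
\binom{s/3}{s/8}\binom{2s/3}{s/24}\left(\frac16\right)^{s/6}\left(\frac56\right)^{5s/6}=2^{-\alpha s+o(s)},
\]
where $\alpha=\Ent(1/6)-\frac13\Ent(3/8)-\frac23\Ent(1/16)<0.11$. With $2^{s/8}$ independent sets $R$ and large $s$, a given $A$ is missed with probability at most $\exp(-2^{0.01s})$. A union bound over the at most $2^s$ sets $A$ completes the proof.
\end{proof}

\subsection{Reaching the endgame}

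\begin{proof}[Proof of Theorem~\ref{thm:golden}]
Since $\beta_T(k)\to0$, we can divide the experts into two teams whose sizes satisfy $N_1\beta_T(k)\ge1+\epsilon/2$ and $N_2\beta_T(k)\ge\epsilon/4$. Let $s=3J$ be a multiple of $24$, to be chosen in terms of $\epsilon$. For the first $T-s$ rounds the adversary uses even splitting within each team.

We have $2(1-f^*)=\tau$ and $f^*/(1-f^*)=\tau^{-3}$. So Lemma~\ref{lemma:tails}(d) gives
\[
\frac{\beta_{T-s}(k-(J-i))}{\beta_T(k)}\to\tau^{3i}\qquad(0\le i\le J).
\]
Apply Lemma~\ref{lemma:even} to the first $T-s$ rounds, with parameters $1/2$ and $\epsilon/8$. It gives a constant $D$ that depends on $\epsilon$ and not on $s$. For fixed $s$ and large $T$, the number of experts that have budget at least $J-i$ when $s$ rounds remain is at least
\[
\left(1+\frac\epsilon4\right)\tau^{3i}-D\quad\mbox{in the first team},\qquad
\frac\epsilon8\,\tau^{3i}-D\quad\mbox{in the second team}.
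\]

Because $K_i/\tau^{3i}\to1$, there is an integer $D'$, independent of $s$, such that $(1+\epsilon/4)\tau^{3i}-D+D'\ge K_i$ for all $i\ge0$. Add to the first team $D'$ imaginary experts with budget $J$. The enlarged team satisfies the hypothesis of Lemma~\ref{lemma:table}, and the adversary uses that lemma for the last $s$ rounds.

Taking $i=s/12$ shows that the second team has at least $\frac\epsilon8\tau^{s/4}-D$ experts with budget at least $s/4$. Since $\tau>\sqrt2$, we can fix $s$ so large that this exceeds $D'2^{s/8}$ and Lemma~\ref{lemma:followers} holds. Use these experts to give each imaginary expert its own followers.

Some member of the enlarged team survives. If it is imaginary, it made at most $s/3$ mistakes in the last $s$ rounds, and one of its followers survives.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $n\to\infty$ and $k/\log_2n\to\kappa<\infty$.
\begin{enumerate}
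\item If $\kappa=\kappa^*$, then $M(N,k)=B(N,k)$ for all but $o(n)$ of the integers $N\in[n,4n]$.
\item If $\kappa>\kappa^*$, then $M(N,k)<B(N,k)$ for at least $c_\kappa n$ of them when $n$ is large.
\end{enumerate}
\end{corollary}
\begin{proof}
For $k<T/2$ we have $\log_2\beta_T(k)=-T(1-\Ent(k/T))+O(\log T)$. So, uniformly for $N\in[n,4n]$, the ratio $k/B$ tends to the $f\in(0,1/2)$ that solves $f/(1-\Ent(f))=\kappa$. The left side is increasing in $f$. It equals $\kappa^*$ at $f^*$, because $1-\Ent(f^*)=(1-3f^*)\log_2\tau$.

As a function of $N$, the bound $B$ increases at the thresholds $1/\beta_T(k)$. Consecutive thresholds have ratio at most $2$. By Lemma~\ref{lemma:tails}(c), those in $[n/2,4n]$ have ratios bounded away from $1$, so their number is bounded.

Let $\kappa=\kappa^*$ and fix $\epsilon\in(0,1)$. For large $n$, Theorem~\ref{thm:golden} gives $M=B$ unless $N$ lies within a factor $1+\epsilon$ above a threshold. This excludes $O(\epsilon n)$ values, and $\epsilon$ is arbitrary.

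Let $\kappa>\kappa^*$. Some threshold $\theta=1/\beta_T(k)$ lies in $[n,2n]$. By Theorem~\ref{thm:learner} there is $\delta\in(0,1)$, depending on $\kappa$, such that $M<T\le B$ for every $N\in[\theta,(1+\delta)\theta]$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lemma:tails}}\label{app:tails}

{\bf (a)} For $-T\le y\le T$, let
\[
\rho(y)=\frac{\P(S_T=y+2)}{\P(S_T=y)}=\frac{T-y}{T+y+2}.
\]
Then
\begin{equation}\label{eqn:hazard}
1/H(T,y)=1+\rho(y)+\rho(y)\rho(y+2)+\cdots .
\end{equation}
Since $\rho$ is decreasing, and $H(T,y)=0$ for $y<-T$, the function $H$ is non-decreasing.

For $y\ge0$ we have $1-2(y+1)/T\le\rho(y)\le1-y/T$. The upper bound on $\rho$ gives $H\ge y/T$. Monotonicity gives $H\ge\P(S_T=T\bmod2)\ge cT^{-1/2}$. In the other direction, let $I=\lfloor1/(4\lambda)\rfloor$. Each of the first $I+1$ terms of~(\ref{eqn:hazard}) is at least $1-2(yI+I^2)/T\ge3/8$, so $H\le C\lambda$.

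Let $p=\P(S_T\ge y)$. Hoeffding's inequality gives $\ln(e/p)\ge\lambda^2T/2$. If $H(T,y)>1/2$, then $\lambda\ge c$, and the reverse bound follows from $p\ge2^{-T}$. Otherwise it follows from $p\ge\frac12(1-H(T,y))^{y/2}\ge\frac12e^{-C\lambda^2T}$.

{\bf (b)} We have $\beta_{2k+1}(k)=1/2$, so $B\ge2k+1$. Let $T\ge2k+1$ and $p=\beta_T(k)$. Hoeffding's inequality gives
\[
a\le\sqrt{2T\ln(1/p)}\le T/2+\ln(1/p),\qquad\mbox{hence}\qquad T\le4k+2\ln(1/p).
\]
At $T=B$ we have $p\ge1/N$, which gives the two upper bounds. The last claim follows from the identity
\begin{equation}\label{eqn:onemore}
\beta_{T+1}(k)=\beta_T(k)\left(1-H(T,a)/2\right).
\end{equation}

{\bf (c)} Let $L=\ln(e/p)$. We have $T\ge2k$, $L\le2T$ and $T\le4k+2L$, so $T\asymp k+L$. By (a) and~(\ref{eqn:onemore}),
\[
\ln\frac{\beta_T(k)}{\beta_{T+1}(k)}\asymp H(T,a)\asymp\sqrt{L/T}\asymp\frac1{1+\sqrt{k/L}} .
\]
If $T\le B$, then $L\le3\ln N$. If $Np\le K$, then $L\ge\max(1,\ln(eN/K))\ge c_K\ln N$.

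{\bf (d)} By~(\ref{eqn:hazard}) and domination by a geometric series, $\beta_T(k)=(1+o(1))2^{-T}\binom Tk\frac{1-f}{1-2f}$, uniformly on compact sets. Apply this to the numerator and the denominator, and use $\binom{T-s}{k-m}/\binom Tk=(1+o(1))f^m(1-f)^{s-m}$. \qed

\section{Proof of Lemma~\ref{lemma:uniform}}\label{app:digits}

Call two experts a {\em safe pair} if the sum of their margins is non-negative. An adversary that has a safe pair wins however many rounds remain, because giving the two experts opposite advice preserves the sum.

\begin{lemma}\label{lemma:digits}
There is an absolute constant $C_2$ with the following property. Let all margins start at $-a$, where $a$ is real and $3\sqrt T\le a\le T/2$. If
\[
(N-\log_2a-2)\,\P(S_T\ge a)\ge C_2,
\]
then the adversary can create a safe pair within $T$ rounds.
\end{lemma}
\begin{proof}
{\bf The potential.} Let $h=T/a\ge2$, $\ell=\lceil16h^2\rceil$ and $w=\ell/h$. Then $w\le17h$ and $w^2/\ell\ge16$. We use the lower potential of Section~\ref{sec:adversary} with
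\[
\chi(z)=\min(1,\max(0,z/h)),\qquad E_s=\{jw/2\le S_{j\ell}\le2jw\mbox{ for all integers }1\le j\le s/\ell\}.
\]
It has three properties.
\begin{enumerate}
\item[(i)] If $j=\lfloor s/\ell\rfloor$, then $\psi_s\le2^{-j}$, and $\psi_s$ is Lipschitz with constant $2^{-j}/h$.
\item[(ii)] If $\psi_{j\ell}(z)>0$, then $z>-34jh$.
\item[(iii)] $\psi_T(-a)\ge c\,\P(S_T\ge a)$.
\end{enumerate}
Property (i) holds because $\P(E_s)\le e^{-2j}$ by Hoeffding's inequality. Property (ii) holds because $S_{j\ell}\le2jw$ on $E_{j\ell}$.

To prove (iii), let $y\in[a+h,a+4h]$ have the parity of $T$. There are at least $h$ such values. Each satisfies $\chi(y-a)=1$, and also $y\le3a/2$, since $a^2\ge9T$. Given $S_T=y$, the mean of $S_{j\ell}$ is $jwy/a\in[jw,3jw/2]$. Therefore
\[
\P(E_T\mid S_T=y)\ge1-\sum_{j\ge1}2e^{-2j}>\frac12 .
\]
On $[a,3a/2]$, Lemma~\ref{lemma:tails}(a) gives $H(T,\cdot)\asymp1/h$. Since $3a/2\le3T/4$ and $T\ge36$, we also have $\rho\ge1/8$ there, so $H\le8/9$ by~(\ref{eqn:hazard}). Together these give $1-H\ge e^{-C/h}$. It follows that
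\[
\P(S_T=y)\ge\frac ch\left(e^{-C/h}\right)^{2h}\P(S_T\ge a).
\]
Summing over $y$ proves (iii).

{\bf Digits.} Let $m=\lceil\log_2a\rceil$. All experts begin as {\em active}, and over time $m+1$ of them become {\em digits}. There is one digit of weight $2^{-i}$ for each $1\le i<m$, and there are two of weight $2^{-m}$. A digit of weight $2^{-i}$ is recruited when $\min(T,i\ell)$ rounds remain. Digits recruited at the start are arbitrary. Later ones are chosen among the active experts of positive potential; we check below that this is possible.

With $s$ rounds left, and with $\omega_p$ denoting the weight of digit $p$, define the score
\[
\Gamma=\sum_{\text{active }p}\psi_s(z_p)+\frac1h\sum_{\text{digits }p}\omega_pz_p .
\]

{\bf One round.} Suppose that $s$ rounds remain, and let $j=\lfloor(s-1)/\ell\rfloor$. By (i), $0\le d_s\le2^{-j}/h$. Choose the advice of the active experts one at a time, each opposite in sign to the running sum of $v_pd_s(z_p)$. This makes the imbalance
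\[
I=h\sum_{\text{active }p}v_pd_s(z_p)
\]
at most $2^{-j}$ in absolute value.

If $j<m$, the current digits have weights $2^{-j-1},\ldots,2^{-m}$ and a second copy of $2^{-m}$. Their signed sums are all the multiples of $2^{1-m}$ in $[-2^{-j},2^{-j}]$. So their advice can be chosen to satisfy
\[
\Big|I+\sum_{\text{digits }p}\omega_pv_p\Big|\le2^{-m}.
\]
If $j\ge m$, there are no digits and this inequality already holds. By~(\ref{eqn: step}), $\Gamma$ decreases by at most $2^{-m}/h\le1/T$ in the round.

{\bf The cost of recruiting.} A digit of weight $2^{-i}$ recruited at the start has $i\ell\ge T$, so its margin is $-a\ge-iw\ge-34ih$. One recruited later lowers $\Gamma$ by at most $2^{-i}(1+34i)$, by (i) and (ii). So, for as long as the strategy has been followed,
\[
\Gamma\ge(N-m-1)\psi_T(-a)-1-2\sum_{i\ge1}2^{-i}(1+34i)=(N-m-1)\psi_T(-a)-139 .
\]
By (iii) we can choose $C_2$ so that this is at least $2$.

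{\bf Conclusion.} Consider the moment just before a later recruitment, or the end of round $T$. If there are digits, none of them carries more than half of their total weight. So if their weighted sum of margins is positive, the two digits with the largest margins are a safe pair, and we stop.

Otherwise the potentials of the active experts sum to at least $\Gamma\ge2$. Each is at most one, so at least two are positive. Before a recruitment, this shows that the recruitment is possible. At the end of round $T$, it gives two experts with positive margins.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:uniform}]
If $a>T/2$ or $T<36$, then $a/T\ge1/36$, and we apply Lemma~\ref{lemma:even} with $\mu=1/36$ and $\epsilon=1/2$. If $3\sqrt T\le a\le T/2$, we apply Lemma~\ref{lemma:digits}.

In the remaining case $T\ge36$ and $a<3\sqrt T$. Let $T'=\max(36,\lceil a^2/9\rceil)\le T$ and $a'=3\sqrt{T'}$. Then $a\le a'\le18a$ and $a'\le T'/2$. The probability $\P(S_{T'}\ge a')$ is positive for every $T'\ge36$ and has a positive limit, so it is at least an absolute constant. For large $C_1$, Lemma~\ref{lemma:digits} therefore applies to $T'$ and $a'$. The adversary plays as if all margins started at $-a'\le-a$, and obtains a safe pair within $T'$ rounds.
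\end{proof}

\end{document}
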